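\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Tb}{\hat{\mathbb{T}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\spow}[2]{\lfloor #1\rceil^{#2}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prp}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{defin}{Definition}
\newtheorem{prb}{Problem}

\title{Exact Worst-Case Convergence Time of\\ Overdamped Fixed-Time Differentiators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fixed-time differentiation of a signal whose second derivative is bounded by $L$ is studied for the differentiators of Seeber et al.\ (2021), whose tuning rests on upper bounds for the worst-case convergence time.
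For every admissible generating function and overdamped gains, this time is shown to equal a one-parameter supremum over parabolic signals.
Under two shape conditions on the generating function and an explicit damping condition, the supremum is evaluated.
The resulting tuning rule is necessary and sufficient.
For the uniform robust exact differentiator, the conditions read $k_2>L$ and $k_1^2\ge 9(k_2+L)$, and the constant $9$ cannot be lowered.
The time is then one integral along an invariant curve, which is elementary for $L=0$ and within $15\,\%$ of an elementary expression otherwise.
For monotone injection terms, a coarser explicit rule covers all convergent gains apart from two borderline cases.
\end{abstract}

\section{Introduction}

Many observers and fault detection schemes need the derivative of a measured signal in real time.
If the signal's second derivative is bounded, the differentiator of \citet{levant98}, which is built on the super-twisting algorithm (STA), delivers it exactly after a finite transient.
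The transient grows with the initial error, however.
With \emph{fixed-time convergence} \citep{polyakov12}, its length has a bound common to all initial errors.
The uniform robust exact differentiator of \citet{cruz11} achieves this by means of terms of higher degree.
Generalizations are due to \citet{haimovich19} and, for arbitrary order, to \citet{moreno22}.

To meet a deadline $T$ with such a differentiator, one needs to know its worst-case convergence time, and every overestimate is paid for with larger gains.
Lyapunov estimates can be off by two orders of magnitude \citep[see the discussion in][]{aldana22}.
The closest earlier work is that of \citet{seeber21}, who describe a class of differentiators by a generating function and three gains $k_1,k_2,k_3$.
Their main theorem is a sufficient tuning rule.
It multiplies a bound for the unperturbed case, which is explicit for $k_1^2\ge 8k_2$, by a factor that accounts for the Lipschitz constant $L$.
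They prove the rule to be tight in a limit in which both $k_1$ and $k_2$ grow.
For $L=0$, they also express the worst-case time as a maximization problem, whose solution they leave open.

Later approaches gain tightness or speed by changing the differentiator.
\citet{aldana22} use time-varying gains, and the differentiators of \citet{seeber23,seeber26}, which are exact at every positive time, operate on the signal's history.
The least upper bound of the convergence time is known for a class of scalar systems \citep{aldana19}.
For the uniform robust exact differentiator it appears to be unknown, even for $L=0$.

The present paper determines this least upper bound for the differentiators of \citet{seeber21} with admissible generating function and overdamped gains.
In that range, it turns their sufficient rule into a necessary and sufficient one.
Signals with constant second derivative are shown to be the worst, which leaves a scalar maximization.
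This maximization is solved, also for $L>0$, if the generating function satisfies a monotonicity and a concavity condition and the damping is large enough.
The damping threshold is sharp for $L=0$.
For the uniform robust exact differentiator with $k_1^2\ge 9(k_2+L)$, the time turns out to grow like $(k_2-L)^{-1/2}$ as $L$ approaches $k_2$, while the earlier bound grows like $(k_2-L)^{-1}$.
For gains that are not overdamped, only an upper bound is obtained, under the monotonicity condition.

Several tools are borrowed.
The change of state and time is that of \citet{seeber18tac,seeber21}, who build on earlier work of Moreno.
Motion along the slow eigenvector gives the lower bound of \citet{seeber21}.
Phase-plane comparison is the majorant curve technique known from the STA \citep{levant98,behera18,seeber18vss}, and the use of a kernel with one sign change is classical \citep{karlin63}.

Sections~\ref{sec:problem} and~\ref{sec:structure} introduce the problem and the differentiator.
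Section~\ref{sec:design} contains the main result, Theorem~\ref{th:main}, and Section~\ref{sec:examples} applies it.
Individual trajectories are analyzed in Section~\ref{sec:function}, and the worst case in Section~\ref{sec:global}.
Section~\ref{sec:conclusions} concludes, and Section~\ref{sec:proofs} collects the proofs of the lemmas.

\textbf{Notation:}
$\RR_{>0}$ is the set of positive reals, and $\spow{x}{r}=|x|^r\operatorname{sign}(x)$.
A dot marks a derivative with respect to the time $t$, and a prime marks a derivative with respect to any other argument.

\section{Problem Statement}
\label{sec:problem}

Let $f:[0,\infty)\to\RR$ have a Lipschitz continuous derivative, with $|\ddot f(t)|\le L$ almost everywhere.
A differentiator with states $y_1,y_2$ meets the deadline $T$ if $y_1(t)=f(t)$ and $y_2(t)=\dot f(t)$ for all $t\ge T$, all such $f$, and all initial states.

\begin{prb}
\label{prb:main}
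For given $L\ge0$ and $T>0$, find exactly which gains make the differentiator \eqref{eq:diff} below meet the deadline $T$.
\end{prb}

\section{Differentiator Structure}
\label{sec:structure}

The differentiator of \citet{seeber21} is
\begin{equation}
\label{eq:diff}
\dot y_1=\frac{k_1}{k_3}\Phi\bigl(k_3^2(f-y_1)\bigr)+y_2,\qquad
\dot y_2=k_2\,\nu\bigl(k_3^2(f-y_1)\bigr),\qquad \nu=2\Phi\Phi',
\end{equation}
with gains $k=(k_1,k_2,k_3)\in\RR_{>0}^3$. Its solutions are Filippov solutions \citep{filippov88}.

\subsection{Differentiator Generating Function}

\begin{defin}[\citealp{seeber21}]
A \emph{differentiator generating function} (DGF) is an odd, locally absolutely continuous $\Phi:\RR\to\RR$ that is twice continuously differentiable with $\Phi'>0$ away from zero, and satisfies $\Phi'(x)\to\infty$ and $|2\Phi'(x)^3/\Phi''(x)|\to1$ as $x\to0$.
It is \emph{admissible} if, for some $C>0$ and $D\ge1$,
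\[
B:=\int_0^\infty\frac{\dd x}{\Phi(x)}<\infty,\qquad \Phi'\ge \frac1C,\qquad |\Phi''|\le 2D(\Phi')^3 .
\]
\end{defin}

Every DGF satisfies $\nu(x)\to1$ as $x\to0^+$ \citep{seeber21}.
For an admissible DGF, let $\psi=(\Phi^{-1})'$.
This function is even and continuous with $\psi(0)=0$, and for $z\ne0$
\begin{equation}
\label{eq:psi}
0<\psi(z)\le C,\qquad |\psi'(z)|\le 2D,\qquad \frac{2z}{\psi(z)}=\nu(\Phi^{-1}(z)).
\end{equation}
In particular, $\psi(z)\le2D|z|$. Moreover, $\int_0^\infty z^{-1}\psi(z)\dd z=B$.

\subsection{Differentiator Error and Convergence Time}

For $k_3=1$, the errors $x_1=f-y_1$ and $x_2=\dot f-y_2$ obey
\begin{equation}
\label{eq:error}
\dot x_1=-k_1\Phi(x_1)+x_2,\qquad \dot x_2=-k_2\nu(x_1)+\ddot f .
\end{equation}
The convergence time of a solution is the earliest time from which $x=(x_1,x_2)$ stays zero.
Its supremum over all signals, initial states and solutions is the \emph{global convergence time} $\Tb(\Phi,k,L)$.
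For general $k_3$, the pair $\bigl(k_3^2x_1(t/k_3),k_3x_2(t/k_3)\bigr)$ solves \eqref{eq:error} with the same bound $L$.
This gives the known scaling law
\begin{equation}
\label{eq:scaling}
\Tb(\Phi,k,L)=k_3^{-1}\,\Tb\bigl(\Phi,(k_1,k_2,1),L\bigr).
\end{equation}

\subsection{Slow Motion}

Let $\Phi$ be admissible.
With $z=\Phi(x_1)$ and a new time $\tau$ given by $\mathrm{d}t=\psi(z)\dd\tau$, system \eqref{eq:error} becomes
\begin{equation}
\label{eq:osc}
z''+k_1z'=-F,\qquad F=2k_2z-d(\tau)\psi(z),\qquad |d|\le L,
\end{equation}
where $d$ stands for $\ddot f$; see Lemma~\ref{lem:time}.
For a parabolic signal with $d\equiv L$, the force $F$ equals
\[
G(z):=2k_2z-L\psi(z).
\]
A curve $z'=-w(z)$, $z>0$, is then invariant if
\begin{equation}
\label{eq:slow}
w(z)\bigl(k_1-w'(z)\bigr)=G(z).
\end{equation}
Put $\kappa_\pm=2(k_2\pm DL)$ and $\kappa_0=2k_2$.
By \eqref{eq:psi}, both $F/z$ and $G'$ lie in $[\kappa_-,\kappa_+]$.
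Whenever the root is real, define the fast and slow rates
\[
a_i=\frac{k_1+\sqrt{k_1^2-4\kappa_i}}{2},\qquad \mu_i=k_1-a_i,\qquad i\in\{-,0,+\}.
\]
They satisfy $a_i\mu_i=\kappa_i$ and $\mu_-\le\mu_0\le\mu_+\le a_+\le a_0\le a_-$.
The pair $(k_1,k_2)$ is called \emph{overdamped} if
\[
k_2>DL\qquad\text{and}\qquad k_1^2>8(k_2+DL).
\]

\begin{lemma}
\label{lem:slow}
Let $\Phi$ be admissible, $k_2>DL$, and $k_1^2\ge8k_2$.
Then \eqref{eq:slow} has a smallest positive solution $w$ on $\RR_{>0}$, with the following properties.
\begin{enumerate}[(i)]
\item $\mu_-\le w(z)/z\le\mu_0$, and $w(z)/z\to\mu_0$ as $z\to\infty$.
\item If $\nu$ is nondecreasing on $\RR_{>0}$, then so is $w(z)/z$.
\item If $(k_1,k_2)$ is overdamped, then $\mu_-\le w'\le\mu_+$.
\end{enumerate}
\end{lemma}

From now on, $w$ denotes this solution. Two integrals appear in the results:
\begin{equation}
\label{eq:SI}
S=\int_0^\infty\frac{\psi(z)}{w(z)}\dd z,\qquad
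I=\int_0^\infty\frac{\psi(z)}{G(z)}\dd z=\int_0^\infty\frac{\Phi'(x)}{k_2\nu(x)-L}\dd x .
\end{equation}
The first is the time $t$ needed to travel along the invariant curve from infinity to the origin.
The second involves neither $w$ nor $k_1$.
Both are finite under the conditions of the lemma, because $B$ is.

\section{Design Procedure}
\label{sec:design}

This section solves Problem~\ref{prb:main} for overdamped gains.
Two shape conditions for the DGF are introduced first.
The tuning theorem, its sharpness, and a rule for the remaining gains follow.

\subsection{Choice of the Differentiator Generating Function}

\begin{defin}
An admissible DGF is \emph{monotone} if $\nu$ is nondecreasing on $\RR_{>0}$.
For $p\in(0,1)$, it is \emph{$p$-concave} if it is monotone and $\Phi^{1-p}$ is concave on $\RR_{>0}$.
\end{defin}

On $\RR_{>0}$, monotonicity means that $\psi(z)/z$ is nonincreasing, and it implies $\psi(z)\le2z$.
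Concavity of $\Phi^{1-p}$ means that $z^p\psi(z)$ is nondecreasing.
Together they give $-p\psi(z)/z\le\psi'(z)\le\psi(z)/z$.
Hence $D=1$ is valid for every $p$-concave DGF, and this value is used for such DGFs throughout.

\subsection{Tuning of the Differentiator's Parameters}

For $m>0$, let $z_m:\RR\to\RR$ solve \eqref{eq:osc} with $d\equiv L$, $z_m(0)=m$ and $z_m'(0)=0$. Define
\[
\Theta(m)=\int_{-\infty}^{\infty}\psi(z_m(\tau))\dd\tau,\qquad \Theta^*=\sup_{m>0}\Theta(m).
\]
The first proposition says that no other signal or initial state is worse than these.
It extends to $L>0$ a reduction that \citet{seeber21} obtain for $L=0$, and is proven in Section~\ref{sec:reduction}.

\begin{prp}[Worst-Case Signals]
\label{prop:parabola}
If $\Phi$ is admissible and $(k_1,k_2)$ is overdamped, then $\Tb(\Phi,k,L)=\Theta^*/k_3$.
\end{prp}

The next two propositions enclose and evaluate the supremum.
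Their proofs occupy Sections~\ref{sec:enclosure} and~\ref{sec:exact}.

\begin{prp}[Enclosure]
\label{prop:enclosure}
If $\Phi$ is admissible and $(k_1,k_2)$ is overdamped, then
\[
S\le\Theta^*\le S+CE\qquad\text{and}\qquad a_+I\le S\le a_-I,
\]
where
\[
E=\frac{2}{a_+}\ln\Bigl(1+\sqrt{2a_+/\mu_-}\Bigr)+\frac1{\mu_+}\ln\frac{a_+}{a_+-\mu_+}.
\]
If $\Phi$ is also monotone, then $S\ge a_0I$.
\end{prp}

\begin{prp}[Value of the Supremum]
\label{prop:exact}
Let $\Phi$ be $p$-concave and $k_2>L$. If
\begin{equation}
\label{eq:threshold}
(1-p^2)\,k_1^2\ge8(k_2+L),
\end{equation}
then $\Theta^*=S$.
\end{prp}

The three propositions combine into the main result.

\begin{theorem}[Exact Tuning]
\label{th:main}
Let $L\ge0$ and $T>0$, let $\Phi$ be admissible, and let $(k_1,k_2)$ be overdamped.
Then
\[
\Tb(\Phi,k,L)\le T\qquad\text{if and only if}\qquad k_3\ge k_3^*:=\Theta^*/T,
\]
and $k_3=k_3^*$ yields $\Tb(\Phi,k,L)=T$. The critical gain satisfies
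\begin{equation}
\label{eq:main:general}
\frac{a_+I}{T}\le k_3^*\le\frac{a_-I+CE}{T}.
\end{equation}
If $\Phi$ is $p$-concave and \eqref{eq:threshold} holds, then
\begin{equation}
\label{eq:main:exact}
k_3^*=\frac ST\qquad\text{and}\qquad \frac{a_0I}{T}\le k_3^*\le\frac{a_-I}{T}.
\end{equation}
If in addition $L=0$, then
\begin{equation}
\label{eq:main:zero}
k_3^*=\frac{2B}{\bigl(k_1-\sqrt{k_1^2-8k_2}\bigr)T}.
\end{equation}
\end{theorem}

\begin{remark}
The earlier tuning rule is sufficient, so for the same $k_1,k_2$ it never returns a gain below $k_3^*$.
Its tightness guarantee tends to $\gamma/(\gamma-L)$ as $k_1\to\infty$, where the tradeoff parameter $\gamma>L$ is proportional to $k_2$.
In contrast, the two sides of \eqref{eq:main:general} have the ratio $1+O(k_1^{-2}\ln k_1)$ for every fixed $k_2>DL$.
Tightness thus does not require a large discontinuous gain $k_2$.
\end{remark}

\begin{proof}
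The equivalence and the case of equality follow from Proposition~\ref{prop:parabola}.
Proposition~\ref{prop:enclosure} gives \eqref{eq:main:general} and, with Proposition~\ref{prop:exact}, also \eqref{eq:main:exact}.
For $L=0$, Lemma~\ref{lem:slow} yields $w(z)=\mu_0z$, so that $S=B/\mu_0$.
\end{proof}

\subsection{Sharpness of the Damping Condition}

With too little damping, some trajectories take longer than the slow motion.
This is the content of the following theorem, which is proven in Section~\ref{sec:sharp}.

\begin{theorem}[Sharpness]
\label{th:sharp}
Let $\Phi$ be admissible and $k_2>DL$.
Suppose that, for some $p\in(0,1]$, the ratio $\Phi(x)^p/\Phi'(x)$ has a finite positive limit as $x\to\infty$.
If
\[
(1-p^2)\,k_1^2<8k_2\le k_1^2,
\]
then $\Tb(\Phi,k,L)>S/k_3$.
\end{theorem}

For a $p$-concave DGF with this growth and $L=0$, condition \eqref{eq:threshold} is therefore necessary and sufficient for \eqref{eq:main:zero} to give the smallest gain that meets the deadline.

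\subsection{Tuning for Arbitrary Damping}

For $\kappa>0$, consider the solution of $z''+k_1z'+\kappa z=0$ with $z(0)=1$ and $z'(0)=0$.
Let $\beta(\kappa)$ and $\alpha(\kappa)$ be the values of $|z'|$ at its nearest zeros before and after $\tau=0$, with $\alpha(\kappa)=0$ if there is no later zero.
Write $\zeta=k_1/(2\sqrt\kappa)$ and $\varphi(\zeta)=\zeta\arccos(\zeta)/\sqrt{1-\zeta^2}$, continued analytically to $\zeta\ge1$.
Then $\beta(\kappa)=\sqrt\kappa\,\ee^{\varphi(\zeta)}$, while $\alpha(\kappa)=\sqrt\kappa\,\ee^{\varphi(-\zeta)}$ for $\zeta<1$ and $\alpha(\kappa)=0$ otherwise.
The number
\[
q=\frac{\alpha\bigl(2(k_2+L)\bigr)}{\beta\bigl(2(k_2-L)\bigr)}
\]
is the contraction factor of the STA's majorant curve \citep[cf.][]{seeber18vss}.
It also governs predefined-time tuning, as shown in Section~\ref{sec:allgains}.

\begin{theorem}[Arbitrary Damping]
\label{th:allgains}
Let $\Phi$ be monotone and $k_2>L$. If $q<1$, then $\Tb(\Phi,k,L)\le T$ whenever
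\[
k_3\ge\frac{\Lambda I}{T},\qquad \Lambda=k_1+\frac{k_1+3\sqrt{k_1^2+4(k_2+L)}}{1-q}.
\]
If $q>1$, then $\Tb(\Phi,k,L)=\infty$ for every $k_3$.
\end{theorem}

\begin{remark}
Convergence requires $k_2\ge L$ \citep{seeber21}, so only the cases $k_2=L$ and $q=1$ stay undecided.
The constant $\Lambda$ is coarse, and the earlier rule may give a smaller gain where both apply.
\end{remark}

\section{Design Examples}
\label{sec:examples}

\subsection{Uniform Robust Exact Differentiator}

The differentiator of \citet{cruz11} has the admissible DGF $\Phi(x)=\spow{x}{1/2}+\spow{x}{3/2}$, with $B=\pi$.
For $x>0$,
\[
\nu(x)=1+4x+3x^2,\qquad \Phi'(x)^2-3\Phi(x)\Phi''(x)=\frac1x>0 .
\]
Hence $\Phi$ is $p$-concave with $p=1/3$, and \eqref{eq:threshold} reads $k_1^2\ge9(k_2+L)$.
Theorem~\ref{th:sharp} applies too, because $\Phi^{1/3}/\Phi'\to2/3$.
Among all gains with $k_1^2\ge8k_2$, one therefore has
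\[
\Tb(\Phi,k,0)=\frac{2\pi}{\bigl(k_1-\sqrt{k_1^2-8k_2}\bigr)k_3}
\qquad\text{if and only if}\qquad k_1^2\ge9k_2 .
\]

For $0\le L<k_2$, put $\varepsilon=1-L/k_2$. The substitution $x=s^2$ in \eqref{eq:SI} gives
\[
I=\frac1{k_2}\int_0^\infty\frac{1+3s^2}{\varepsilon+4s^2+3s^4}\dd s
=\frac{\pi}{2k_2}\cdot\frac{\varepsilon^{-1/2}+\sqrt3}{\sqrt{4+2\sqrt{3\varepsilon}}}.
\]
If $k_1^2\ge9(k_2+L)$, then the deadline is met with
\[
k_3=\frac{k_1+\sqrt{k_1^2-8(k_2-L)}}{2}\cdot\frac IT ,
\]
and this gain exceeds the smallest possible one by less than $15\,\%$.
Indeed, the ratio $a_-/a_0=1+2L/\bigl(a_0(a_0-\mu_-)\bigr)$ is nonincreasing in $k_1$.
At $k_1^2=9(k_2+L)$ it equals $(3+\sqrt{1+2y})/(3+\sqrt{1+y})$ with $y=8L/(k_2+L)<4$.
This expression increases with $y$ and hence is below $6/(3+\sqrt5)<1.15$.

Table~\ref{tab:values} compares the enclosures with the earlier bound.
The gap widens as $L$ approaches $k_2$, because $I$ grows like $\varepsilon^{-1/2}$ and the earlier bound like $\varepsilon^{-1}$.

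\begin{table}[ht]
\centering
\begin{tabular}{|l|l||c|c|c|c|}
\hline
DGF, $k_1$ & & $L=0$ & $L=0.5$ & $L=0.9$ & $L=0.99$\\ \hline\hline
uniform, $5$ & earlier bound & $9.3$ & $18.6$ & $93$ & $930$\\
 & $\Tb$ & $7.165$ & $[8.8,\,9.4]$ & $[15.5,\,16.9]$ & $[40.3,\,44.2]$\\ \hline
uniform, $10$ & earlier bound & $16.5$ & $33$ & $165$ & $1650$\\
 & $\Tb$ & $15.387$ & $[19.0,\,19.3]$ & $[33.3,\,34.0]$ & $[86.5,\,88.4]$\\ \hline
exponential, $10$ & earlier bound & $16.6$ & $33.2$ & $166$ & $1660$\\
 & $\Tb$ & $[15.3,\,16.0]$ & $[21.7,\,22.7]$ & $[48.6,\,50.5]$ & $[153.8,\,158.2]$\\ \hline
\end{tabular}
\caption{Global convergence time for $k_2=k_3=1$. The earlier bound is $\tilde T/(1-L)$, with $\tilde T$ as tabulated by \citet{seeber21}. The intervals are $[a_0I,a_-I]$ for the uniform robust exact differentiator and $[a_0I,a_-I+CE]$ for the exponential DGF.}
\label{tab:values}
\end{table}

The customary STA gains $k_1=1.5\sqrt L$ and $k_2=1.1L$ are not overdamped.
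They also violate the condition $L<k_2\tanh\bigl(\pi k_1/(2\sqrt{8k_2-k_1^2})\bigr)$ that the earlier rule needs, since its right-hand side is about $0.8L$.
Theorem~\ref{th:allgains} applies with $q\approx0.54$ and shows that $k_3=84/(T\sqrt L)$ meets the deadline.

\subsection{Exponential Differentiator Generating Function}

The second example of \citet{seeber21} is $\Phi(x)=\sqrt{\ee^{|x|}-1}\,\operatorname{sign}(x)$.
Here $\psi(z)=2|z|/(1+z^2)$, so $\Phi$ is monotone with $B=\pi$ and $C=D=1$, and
\[
I=\int_0^\infty\frac{\dd z}{k_2(1+z^2)-L}=\frac{\pi}{2\sqrt{k_2(k_2-L)}}.
\]
Proposition~\ref{prop:enclosure} yields the last row of Table~\ref{tab:values}.
Since $\Phi/\Phi'\to2$, Theorem~\ref{th:sharp} with $p=1$ shows that $\Theta^*>S$ for all overdamped gains.
Large damping alone thus does not replace the concavity assumption in Proposition~\ref{prop:exact}.

\section{Convergence Time Function}
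\label{sec:function}

This section relates the convergence time of a solution to the speed $|z'|$ with which it passes each level $z$, and then estimates this speed for parabolic signals.
From here on, $\Phi$ is admissible and, in view of \eqref{eq:scaling}, $k_3=1$.
All lemmas are proven in Section~\ref{sec:proofs}.

\subsection{Integral Representation and Comparison}

\begin{lemma}
\label{lem:time}
Let $x$ solve \eqref{eq:error} with $x(0)\ne0$, and let $t^*\in(0,\infty]$ be the first time at which $x=0$.
Then $\mathrm{d}t=\psi(z)\dd\tau$ maps $[0,t^*)$ onto $\tau\in[0,\infty)$, the function $z=\Phi(x_1)$ is a nonzero solution of \eqref{eq:osc}, and
\[
x_2=z'+k_1z,\qquad x_2'=-F,\qquad t^*=\int_0^\infty\psi(z(\tau))\dd\tau .
\]
Conversely, every nonzero solution of \eqref{eq:osc} on $[0,\infty)$ arises in this way.
\end{lemma}

A \emph{turning point} is an instant with $z'=0$.
In all cases considered, $F/z$ is positive, and $(\ee^{k_1\tau}z')'=-\ee^{k_1\tau}F$.
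Consequently, $z$ descends in both directions of time from a turning point with $z>0$, and there is at most one turning point while $z$ keeps its sign.
Note also that \eqref{eq:osc} is invariant under $(z,d)\mapsto(-z,-d)$.

\begin{lemma}
\label{lem:compare}
Let $z_i''+k_1z_i'=-F_i$ for $i=1,2$, with locally bounded $F_i$.
Suppose that both functions descend from a level $m$ in the same direction of time.
Up to the next turning point, regard $v_i=|z_i'|$ and $F_i$ as functions of the level.
If $v_1(m)\ge v_2(m)$, $F_1\ge F_2$, and $F_2\ge0$ near $m$, then $v_1\ge v_2$ at all levels reached by both.
In particular, $z_1$ can neither turn at nor converge to a level that $z_2$ passes with nonzero speed.
\end{lemma}

\subsection{Estimates for Parabolic Signals}

\begin{lemma}
\label{lem:stable}
Let $k_2>DL$ and $k_1^2\ge8k_2$.
Then all solutions of \eqref{eq:osc} tend to zero, and no solution of \eqref{eq:error} leaves the origin.
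For $\tau>0$, one has $z_m>0$, $z_m'<0$, and
\begin{equation}
\label{eq:delta}
\delta:=z_m'+w(z_m)=w(m)\exp\Bigl(-\int_0^\tau\bigl(k_1-w'(z_m(s))\bigr)\dd s\Bigr)>0 .
\end{equation}
\end{lemma}

The function $z_m$ will be compared with a linear motion.
For rates $0<\mu<a$ with $\mu+a=k_1$, let
\begin{equation}
\label{eq:h}
h(\tau)=\frac{a\ee^{-\mu\tau}-\mu\ee^{-a\tau}}{a-\mu},\qquad\text{so that}\qquad
h'=\mu(\ee^{-a\tau}-h)=a(\ee^{-\mu\tau}-h).
\end{equation}
This function solves $h''+k_1h'+a\mu h=0$ with $h(0)=1$ and $h'(0)=0$, and it increases from $-\infty$ to $1$ on $\tau\le0$.
For $\eta\ge0$, let $V(\eta)$ be the value of $h'$ at the instant $\tau\le0$ with $h=1-\eta$. By \eqref{eq:h},
\begin{equation}
\label{eq:V}
V(\eta)=a(\eta+\chi),\qquad \chi=\ee^{-\mu\tau}-1\ge0 .
\end{equation}

\begin{lemma}
\label{lem:shape}
Let $(k_1,k_2)$ be overdamped, $\mu_+\le\mu<k_1/2$, $a=k_1-\mu$, and $m>0$.
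Put $\theta=w(m)/(\mu m)$, which lies in $[\mu_-/\mu,1]$.
\begin{enumerate}[(i)]
\item On $\tau<0$, the function $z_m$ increases from $-\infty$ to $m$, and its speed $v(z)$ at the level $z$ satisfies
\[
v(z)\ge\theta m\,V\Bigl(\frac{m-z}{\theta m}\Bigr)\ge a(m-z).
\]
\item On $\tau\ge0$, define $\sigma$ by $\delta=w(m)\ee^{-a\sigma}$. Then $\mathrm{d}\sigma/\mathrm{d}\tau\ge1$ and $w(z_m)\ge w(m)h(\sigma)$.
\end{enumerate}
\end{lemma}

\section{Global Convergence Time}
\label{sec:global}

The propositions and the remaining two theorems of Section~\ref{sec:design} are now proven in the order of their statement.

\subsection{Reduction to Parabolic Signals}
\label{sec:reduction}

\begin{proof}[Proof of Proposition~\ref{prop:parabola}]
By Lemmas~\ref{lem:time} and~\ref{lem:stable}, $\Tb$ is the supremum of $t^*=\int_0^\infty\psi(z)\dd\tau$ over all nonzero solutions of \eqref{eq:osc}.
Starting $z_m$ at arbitrarily early instants shows that $\Tb\ge\Theta(m)$ for every $m$.

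For the converse, let $z$ be any nonzero solution, and note that $F-G(z)=(L-d)\psi(z)\ge0$.
Suppose first that $z$ has a turning point, by symmetry at a level $m>0$.
Compare $z$ with $z_m$ backward in time.
By Lemmas~\ref{lem:compare} and~\ref{lem:shape}(i), $z$ has no earlier turning point, and it passes each level at least as fast as $z_m$ does on $\tau<0$.
This argument applies to any turning point, so there is only one.
After it, $z$ decreases monotonically to zero.
By Lemma~\ref{lem:compare}, it passes each level in $(0,m)$ at least as fast as $z_m$ does on $\tau>0$.
Since $\mathrm{d}t=\psi(z)|\mathrm{d}z|/|z'|$, it follows that $t^*\le\Theta(m)$.

If $z$ has no turning point, then it tends to zero monotonically, say from above.
Lemma~\ref{lem:compare} with $m=z(0)$ again gives $t^*\le\Theta(m)$.
\end{proof}

\subsection{Lower and Upper Bound}
\label{sec:enclosure}

Let $(k_1,k_2)$ be overdamped, and let $u(z)=w(z)-\delta$ be the speed of $z_m$ at the level $z\in(0,m)$ for $\tau>0$.
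As $\psi$ is even,
\begin{equation}
\label{eq:kernel}
\Theta(m)-S=\int_0^\infty\psi(z)K_m(z)\dd z,\qquad
K_m(z)=\begin{cases}
\dfrac1{v(-z)}+\dfrac1{v(z)}+\dfrac1{u(z)}-\dfrac1{w(z)}, & z<m,\\[10pt]
\dfrac1{v(-z)}-\dfrac1{w(z)}, & z>m.
\end{cases}
\end{equation}
One has $u<w$ by \eqref{eq:delta}, and $v(-z)\ge a_+z>w(z)$ by Lemmas~\ref{lem:shape}(i) and~\ref{lem:slow}(i). Therefore,
\begin{equation}
\label{eq:sign}
K_m>0\ \text{ on }(0,m),\qquad K_m<0\ \text{ on }(m,\infty).
\end{equation}
For $\tau>0$, Lemma~\ref{lem:shape}(ii) moreover gives
\begin{equation}
\label{eq:fall}
\Bigl(\frac1u-\frac1w\Bigr)|\mathrm{d}z|=\frac{\delta}{w(z_m)}\dd\tau\le\frac{\ee^{-a\sigma}}{h(\sigma)}\dd\sigma .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:enclosure}]
Let $g=\psi/G$. By \eqref{eq:slow}, $S=\int_0^\infty g\,(k_1-w')\dd z$, so Lemma~\ref{lem:slow}(iii) yields $a_+I\le S\le a_-I$.
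If $\Phi$ is monotone, then $g$ is nonincreasing, and its superlevel sets in $\RR_{>0}$ are intervals $(0,\ell)$.
On each of them, $\int_0^\ell(k_1-w')\dd z=k_1\ell-w(\ell)\ge a_0\ell$.
Integration over the levels of $g$ gives $S\ge a_0I$.

From $u<w$ one obtains $\Theta(m)\ge\int_0^m\psi/w\dd z$, and hence $\Theta^*\ge S$.
For the upper bound, choose $\mu=\mu_+$ and $a=a_+$.
Relations \eqref{eq:kernel}--\eqref{eq:fall} and $\psi\le C$ imply
\[
\Theta(m)-S\le C\int_{-m}^m\frac{\dd z}{v(z)}+C\int_0^\infty\frac{\ee^{-a\sigma}}{h(\sigma)}\dd\sigma .
\]
By \eqref{eq:h}, the second integrand is $1+h'/(\mu h)$, so that integral equals $\mu^{-1}\ln\bigl(a/(a-\mu)\bigr)$.
By Lemma~\ref{lem:shape}(i), the first integral is at most the number $s_1>0$ at which $\eta(s)=1-h(-s)$ equals $2/\theta$.
Relation \eqref{eq:V} gives $\eta'(s)\ge a\eta(s)+a\mu s$, and thus $\eta(s)\ge\frac\mu a(\ee^{as}-1-as)$.
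Since $\theta\ge\mu_-/\mu$,
\[
\ee^{as_1}-1-as_1\le N:=2a/\mu_- .
\]
This implies $as_1\le\sqrt{2N}$ and then $\ee^{as_1}\le1+N+\sqrt{2N}\le(1+\sqrt N)^2$.
The two integrals therefore sum to at most $E$.
\end{proof}

\subsection{Exact Value}
\label{sec:exact}

Compared with the slow motion, $z_m$ loses time at levels $|z|<m$ and saves time at levels $|z|>m$.
The next lemma balances the two effects when levels are weighted by $|z|^{-p}$.

\begin{lemma}
\label{lem:balance}
Let $p\in(0,1)$, $\mu=(1-p)k_1/2$ and $a=(1+p)k_1/2$. For $\theta\in(0,1]$, define
\[
R(\theta)=\int_0^\infty\frac{|1-y|^{-p}}{\theta V(y/\theta)}\dd y,\qquad
P=\int_0^\infty\frac{\ee^{-a\sigma}}{h(\sigma)^{1+p}}\dd\sigma,\qquad
Q(\theta)=\int_0^\infty\frac{(1+y)^{-p}}{\mu(\theta+y)}\dd y .
\]
Then $R(\theta)+P\le Q(\theta)$, with equality for $\theta=1$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
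The gains are overdamped, so by Proposition~\ref{prop:enclosure} it suffices to show $\Theta(m)\le S$ for every $m$.
Take $\mu$ and $a$ from Lemma~\ref{lem:balance}.
Condition \eqref{eq:threshold} says that $a\mu\ge\kappa_+$, that is, $\mu\ge\mu_+$. Hence Lemma~\ref{lem:shape} applies.

Since $z^p\psi(z)$ is nondecreasing, $\psi(z)-\psi(m)(z/m)^{-p}$ is nonpositive for $z<m$ and nonnegative for $z>m$.
By \eqref{eq:kernel} and \eqref{eq:sign},
\[
\frac{\Theta(m)-S}{\psi(m)}\le
\int_{-\infty}^m\Bigl|\frac zm\Bigr|^{-p}\frac{\dd z}{v}
+\int_0^m\Bigl(\frac zm\Bigr)^{-p}\Bigl(\frac1u-\frac1w\Bigr)\dd z
-\int_m^\infty\Bigl(\frac zm\Bigr)^{-p}\frac{\dd z}{w}.
\]
The first integral is at most $R(\theta)$, by Lemma~\ref{lem:shape}(i) with $y=1-z/m$.
For the second, Lemmas~\ref{lem:slow}(ii) and~\ref{lem:shape}(ii) give $z_m/m\ge w(z_m)/w(m)\ge h(\sigma)$, so \eqref{eq:fall} bounds it by $P$.
For the third, $w'\le\mu$ gives $w(m(1+y))\le\mu m(\theta+y)$, so it is at least $Q(\theta)$.
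Lemma~\ref{lem:balance} completes the proof.
\end{proof}

\subsection{Sharpness}
\label{sec:sharp}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
By assumption, $z^p\psi(z)$ tends to some $\rho\in\RR_{>0}$.
Lemma~\ref{lem:time} gives $\Tb\ge\Theta(m)$ for every $m$, and Lemma~\ref{lem:stable} gives
\[
\Theta(m)-S=\int_{-\infty}^0\psi(z_m)\dd\tau+\int_0^\infty\psi(z_m)\Bigl(1+\frac{z_m'}{w(z_m)}\Bigr)\dd\tau-\int_m^\infty\frac\psi w\dd z,
\]
where all integrands are nonnegative.
Let $h$ solve $h''+k_1h'+2k_2h=0$ with $h(0)=1$ and $h'(0)=0$.
The function $z_m/m$ solves the same problem with a forcing term bounded by $LC/m$.
As $m\to\infty$, it thus converges pointwise to $h$, together with its derivative.
Fatou's lemma and $w(z)/z\to\mu_0$ yield $\liminf_{m\to\infty}m^p(\Theta(m)-S)\ge\rho M(p)$, where
\[
M(p)=\int_{-\infty}^0|h|^{-p}\dd\tau+\int_0^\infty h^{-p}\Bigl(1+\frac{h'}{\mu_0h}\Bigr)\dd\tau-\frac1{p\mu_0}\in(-\infty,\infty].
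\]
It remains to show that $M(p)>0$.
If $k_1^2=8k_2$, then $h=(1+\mu_0\tau)\ee^{-\mu_0\tau}$, and the second integral diverges.
Otherwise, $p_0=\sqrt{1-8k_2/k_1^2}$ lies in $(0,p)$, and $\mu_0=(1-p_0)k_1/2$.
The equality in Lemma~\ref{lem:balance} then states that $M(p_0)=0$.
Furthermore, $M(p)=\int_0^\infty z^{-p}K(z)\dd z$, where $K$ is the kernel \eqref{eq:kernel} for $L=0$ and $m=1$.
By \eqref{eq:sign}, $(z^{-p}-z^{-p_0})K(z)>0$ for $z\ne1$. Hence $M(p)>M(p_0)=0$.
\end{proof}

\subsection{Arbitrary Damping}
\label{sec:allgains}

\begin{proof}[Proof of Theorem~\ref{th:allgains}]
Monotonicity gives $\psi(z)\le2|z|$.
Hence $I$ is finite, and $F/z$ lies between $\underline\kappa=2(k_2-L)$ and $\bar\kappa=2(k_2+L)$.

Let $q<1$, and let $z$ be a nonzero solution of \eqref{eq:osc}.
If $z(0)z'(0)>0$, extend it backward with $d=0$ until $z=0$.
This takes a finite time, because the speed grows backward, and it only increases $t^*$.
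One may thus assume $z(0)z'(0)\le0$.
Let $v_1,v_2,\dots$ be the values of $|z'|=|x_2|$ at the successive zeros of $z$, and put $v_j=0$ if there is no $j$-th zero.
Between two consecutive zeros lies one turning point, with $|z|=m$ say.
Lemma~\ref{lem:compare}, applied with the forces $\underline\kappa z$ and $\bar\kappa z$, gives $v_j\ge\beta(\underline\kappa)m$ and $v_{j+1}\le\alpha(\bar\kappa)m$.
Thus $v_{j+1}\le qv_j$.

The main step is to show that, for every $\ell>0$,
\begin{equation}
\label{eq:variation}
\int_{\{\tau\,:\,|z(\tau)|\le\ell\}}|x_2'|\dd\tau\le\Lambda\ell .
\end{equation}
Let $c=k_1+\sqrt{k_1^2+2\bar\kappa}$, so that $c/2=k_1+\bar\kappa/c$.
Let $v_1,\dots,v_n$, with $n\ge0$, be the speeds that exceed $c\ell$.
As a function of the level, the speed has a derivative of modulus at most $k_1+\bar\kappa|z|/|z'|$.
Start from the $j$-th zero, $j\le n$, in either direction of time.
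While $|z|\le\ell$ and $|z'|\ge v_j/2$, the speed drops by at most $k_1\ell+\bar\kappa\ell^2/v_j<c\ell/2<v_j/2$.
It therefore exceeds $v_j/2$ during the whole passage through $[-\ell,\ell]$.
Since $|x_2'|\le\bar\kappa|z|$, this passage contributes at most $2\bar\kappa\ell^2/v_j$ to \eqref{eq:variation}.
All $n$ passages together contribute at most $2\bar\kappa\ell/\bigl(c(1-q)\bigr)$, and before and between them $|z|>\ell$.

Now consider the first instant with $|z|\le\ell$ that belongs to none of these passages.
There $zz'\le0$, so by symmetry let $z\ge0$ and $z'\le0$. Then $x_2\le k_1\ell$.
From this instant, $x_2$ decreases to $-v_{n+1}$.
If there is no further zero, $x_2$ stays nonnegative instead, since $z'\le x_2<0$ would force a zero.
Likewise, $x_2$ varies by at most $v_j+v_{j+1}$ from each later zero to the next one, or to infinity.
The remaining contribution is thus at most
\[
k_1\ell+2\sum_{j>n}v_j\le k_1\ell+\frac{2c\ell}{1-q}.
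\]
Adding both contributions and using $2\bar\kappa/c=c-2k_1$ proves \eqref{eq:variation}.

The function $g=\psi/G$ is nonincreasing on $\RR_{>0}$, and $|x_2'|=|F|\ge G(|z|)$.
Integrating \eqref{eq:variation} over the levels of $g$ gives
\[
t^*\le\int_0^\infty g(|z|)\,|x_2'|\dd\tau\le\Lambda\int_0^\infty g(z)\dd z=\Lambda I .
\]
To see that the origin cannot be left, suppose that $x(t_1)=0$ and $x\ne0$ on $(t_1,t_2]$.
Zeros of $x_1$ cannot accumulate at $t_1$, because $|x_2|$ decreases from each zero to the next.
So $x_1$ has one sign just after $t_1$, say $x_1>0$.
Then $\dot x_2<0$ there, hence $x_2<0$ and $\dot x_1<0$, which is a contradiction.
Thus $\Tb\le\Lambda I$, and \eqref{eq:scaling} gives the first claim.

Let $q>1$. For fixed gains, $q$ depends continuously on $L$ and is less than one at $L=0$, so it equals one at some $L'<L$.
Apply the force $F=2(k_2-L')z$ while $zz'>0$ and $F=2(k_2+L')z$ while $zz'<0$.
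This produces periodic solutions of any amplitude.
They correspond to $|d|=L'|\nu(x_1)|$, which is below $L$ if the amplitude is small.
By Lemma~\ref{lem:time}, $t^*=\infty$ for such a solution.
\end{proof}

\section{Conclusions and Outlook}
\label{sec:conclusions}

For admissible DGFs and overdamped gains, the global convergence time was shown to be determined by parabolic signals, which gave a necessary and sufficient tuning rule.
For $p$-concave DGFs satisfying \eqref{eq:threshold}, it equals the travel time along one invariant curve.
For monotone DGFs, an explicit sufficient rule was obtained whenever $k_2>L$ and $q<1$.

Two questions remain open.
For the uniform robust exact differentiator with $L>0$, it is not decided whether the slow motion is the worst case for $9k_2\le k_1^2<9(k_2+L)$.
Also, no exact value was obtained for gains that are not overdamped, which include the choice $k_1^2=8k_2$.

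\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:slow}}

With $s=\ln z$, $\omega=w/z$ and $\kappa(s)=G(z)/z$, equation \eqref{eq:slow} becomes
\begin{equation}
\label{eq:omega}
\frac{\mathrm{d}\omega}{\mathrm{d}s}=\frac{\omega(k_1-\omega)-\kappa(s)}{\omega}.
\end{equation}
Here $\kappa_-\le\kappa(s)\le\kappa_0$, and $\kappa(s)\to\kappa_0$ as $s\to\infty$ because $\psi\le C$.
The right-hand side is nonpositive at $\omega=\mu_-$ and nonnegative at $\omega=\mu_0$.
Hence $[\mu_-,\mu_0]$ is invariant for decreasing $s$.
The solutions $\omega_n$ on $(-\infty,n]$ with $\omega_n(n)=\mu_-$ are therefore nondecreasing in $n$.
They converge to a solution $\omega$ on $\RR$ with values in $[\mu_-,\mu_0]$.

Suppose that $\kappa\ge\hat\kappa>0$ on $[s_1,\infty)$, and let $\hat\mu$ be the smaller root of $\mu(k_1-\mu)=\hat\kappa$.
Then every positive solution of \eqref{eq:omega} on $\RR$ is at least $\hat\mu$ on $[s_1,\infty)$.
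Otherwise its derivative would stay below a negative constant from some point on, and it would reach zero.

With $\hat\kappa=\kappa_-$, this shows that every positive solution dominates all $\omega_n$, so $\omega$ is the smallest one.
Letting $\hat\kappa\to\kappa_0$ completes (i).
If $\nu$ is nondecreasing, then so is $\kappa$, and one may take $\hat\kappa=\kappa(s_1)$.
Then $\hat\mu\le\omega(s_1)\le k_1/2$, so \eqref{eq:omega} is nonnegative at $s_1$. This proves (ii).

Item (iii) follows from (i) if $L=0$.
For $L>0$, differentiate \eqref{eq:slow} to get $ww''=w'(k_1-w')-G'$.
Since $\kappa_-\le G'\le\kappa_+$, the interval $[\mu_-,\mu_+]$ is invariant for $w'$ as $z$ decreases.
For $z\to\infty$, the slope $w'=k_1-\kappa/\omega$ tends to the interior point $\mu_0$ of this interval.
Hence $w'$ lies in it for all $z>0$. \qed

\subsection{Proof of Lemma~\ref{lem:time}}

On $[0,t^*)$, the function $x_1$ is continuously differentiable, and at each of its zeros $t_0$ one has $\dot x_1=x_2\ne0$.
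The limit $\nu(0^+)=1$ implies $\Phi(x)^2/|x|\to1$ and $\psi(z)/|z|\to2$ at zero.
Thus $1/\psi(z(t))=O(|t-t_0|^{-1/2})$, and $\tau(t)=\int_0^t\psi(z)^{-1}\dd t$ is finite, continuous and strictly increasing.
Between the isolated zeros, the chain rule gives
\[
z'=x_2-k_1z,\qquad x_2'=-2k_2z+d\,\psi(z).
\]
By continuity, $(z,x_2)$ solves this system across the zeros as well.

The system is a stable linear one with a bounded input, so its solutions are bounded.
Its right-hand side is Lipschitz in $(z,x_2)$ and vanishes at the origin, so the origin is not approached in finite $\tau$.
If $\tau$ were bounded on $[0,t^*)$, then $t^*\le C\sup\tau$ would be finite with $x(t^*)\ne0$, a contradiction.

Conversely, a nonzero solution of \eqref{eq:osc} has isolated zeros.
Hence $t(\tau)=\int_0^\tau\psi(z)\dd\tau$ is strictly increasing, and the computation can be reversed with $\ddot f(t(\tau))=d(\tau)$. \qed

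\subsection{Proof of Lemma~\ref{lem:compare}}

Let $y$ be the distance below the level $m$.
Then $\mathrm{d}v_i/\mathrm{d}y=\mp k_1+F_i/v_i$, with the upper sign for forward time.
The difference $e=v_2-v_1$ is continuous, satisfies $e(0)\le0$, and obeys
\[
\frac{\mathrm{d}e}{\mathrm{d}y}\le-\frac{F_2}{v_1v_2}\,e
\]
almost everywhere.
For small $y$, one has $F_2\ge0$, so $e$ cannot increase while it is positive. Hence $e\le0$ there.
For larger $y$, the coefficient is locally bounded as long as both speeds are positive, and Gronwall's inequality preserves $e\le0$.
The last claim holds because $v_1$ is bounded away from zero near any level at which $v_2>0$. \qed

\subsection{Proof of Lemma~\ref{lem:stable}}

Write $F=\kappa z$, where $0<\kappa_-\le\kappa\le\kappa_+<k_1^2$.
Along \eqref{eq:osc}, the function $W=(z'+k_1z)^2+(z')^2$ satisfies
\[
W'=-2\bigl(k_1(z')^2+2\kappa zz'+k_1\kappa z^2\bigr).
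\]
This form is negative definite, uniformly in $\kappa$, so $W$ decreases to zero.
Since $W$ is also a continuous, positive definite function of $x$, no solution of \eqref{eq:error} leaves the origin.

As long as $z_m>0$, equation \eqref{eq:slow} gives
\[
\delta'=-k_1z_m'-G(z_m)+w'(z_m)z_m'=-\bigl(k_1-w'(z_m)\bigr)\delta,
\]
which is \eqref{eq:delta}.
Then $z_m'>-w(z_m)\ge-\mu_0z_m$, so $z_m$ stays positive for all $\tau>0$.
Finally, $\ee^{k_1\tau}z_m'$ is strictly decreasing, so $z_m'<0$. \qed

\subsection{Proof of Lemma~\ref{lem:shape}}

By Lemma~\ref{lem:slow}(iii), $0<w'\le\mu$ and $k_1-w'\ge a$.
Let $H(z)=a\mu\bigl(z-(1-\theta)m\bigr)$. For $0<z\le m$,
\[
G(z)=w(z)\bigl(k_1-w'(z)\bigr)\ge aw(z)\ge a\bigl(w(m)-\mu(m-z)\bigr)=H(z).
\]
For $z\le0$, the inequality $a\mu\ge\kappa_+$ gives $G(z)\ge\kappa_+z\ge a\mu z\ge H(z)$.
The motion under the force $H$ that turns at $m$ is $(1-\theta)m+\theta mh(\tau)$.
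Backward in time, it passes every level $z<m$, with speed $\theta mV\bigl((m-z)/(\theta m)\bigr)$.
Since $H(m)>0$, Lemma~\ref{lem:compare} and \eqref{eq:V} prove (i).

By \eqref{eq:delta}, $\mathrm{d}\sigma/\mathrm{d}\tau=(k_1-w')/a\ge1$.
The function $Y=w(z_m)/w(m)$ satisfies $Y=1$ at $\sigma=0$, and $\ee^{-a\sigma}-Y=z_m'/w(m)\le0$. Therefore,
\[
\frac{\mathrm{d}Y}{\mathrm{d}\sigma}=\frac{aw'}{k_1-w'}\bigl(\ee^{-a\sigma}-Y\bigr)\ge\mu\bigl(\ee^{-a\sigma}-Y\bigr).
\]
By \eqref{eq:h}, $h$ satisfies the corresponding equality, so $Y\ge h(\sigma)$. \qed

\subsection{Proof of Lemma~\ref{lem:balance}}

\emph{Equality for $\theta=1$.}
One has $R(1)=\int_{-\infty}^0|h|^{-p}\dd\tau$ and $Q(1)=1/(p\mu)$.
By \eqref{eq:h}, the integrand of $P$ is $h^{-p}+h^{-1-p}h'/\mu$. Hence
\[
R(1)+P-Q(1)=\lim_{\tau_1\to\infty}\Bigl(\int_{-\infty}^{\tau_1}|h|^{-p}\dd\tau-\frac{h(\tau_1)^{-p}}{p\mu}\Bigr).
\]
Substitute $\xi=\frac\mu a\ee^{-(a-\mu)\tau}$, and let $b=p\mu/(a-\mu)=(1-p)/2$.
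Then $|h|^{-p}$ is a positive constant times $\xi^{-b}|1-\xi|^{-p}$, and $\mathrm{d}\tau=-b\dd\xi/(p\mu\xi)$.
Up to a positive factor, the limit is that of
\[
J(\epsilon)=b\int_\epsilon^\infty\xi^{-b-1}|1-\xi|^{-p}\dd\xi-\epsilon^{-b}(1-\epsilon)^{-p}
\]
as $\epsilon\to0^+$.
Because $p+b-1=-b$, the substitution $\xi\mapsto1/\xi$ turns the integral over $(1,\infty)$ into $\int_0^1\xi^{-b}(1-\xi)^{-p}\dd\xi$.
For the same reason,
\[
\frac{\mathrm{d}}{\mathrm{d}\xi}\Bigl(\xi^{-b}(1-\xi)^{1-p}\Bigr)=-b\bigl(\xi^{-b-1}+\xi^{-b}\bigr)(1-\xi)^{-p}.
\]
It follows that
\[
J(\epsilon)=b\int_0^\epsilon\xi^{-b}(1-\xi)^{-p}\dd\xi-\epsilon^{1-b}(1-\epsilon)^{-p},
\]
which tends to zero. In particular, $R(1)$ and $P$ are finite.

\emph{Inequality for $\theta<1$.}
Let $\Gamma(\eta)=a\eta/V(\eta)=\eta/(\eta+\chi)$, with $\chi$ from \eqref{eq:V}.
With $r=a/\mu>1$, one has $\eta=\bigl((1+\chi)^r-1-r\chi\bigr)/(r-1)$.
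By convexity, both $\eta$ and $\eta/\chi$ increase from $0$ to $\infty$ with $\chi$.
Thus $\Gamma$ is the distribution function of a probability measure on $\RR_{>0}$.

Let $\vartheta>0$ and $\epsilon\in(0,1)$.
Put $\eta_{1,2}=(1\mp\epsilon)/\vartheta$, and let $\chi_1$ be the value of $\chi$ at $\eta_1$. Then
\[
\Gamma(\eta_2)-\Gamma(\eta_1)\le\frac{\eta_2}{\eta_2+\chi_1}-\frac{\eta_1}{\eta_1+\chi_1}
=\frac{\chi_1(\eta_2-\eta_1)}{(\eta_1+\chi_1)(\eta_2+\chi_1)}\le\frac{\eta_2-\eta_1}{\eta_1+\eta_2}=\epsilon .
\]
So the set $\{\eta:|1-\vartheta\eta|\le\epsilon\}$ has measure at most $\epsilon$, and consequently
\[
\int_0^\infty|1-\vartheta\eta|^{-p}\dd\Gamma(\eta)\le\int_0^\infty\min\{1,\lambda^{-1/p}\}\dd\lambda=\frac1{1-p}.
\]
Now use $1/\bigl(\theta V(y/\theta)\bigr)=\Gamma(y/\theta)/(ay)$ and $\Gamma(y/\theta)-\Gamma(y)=\int_\theta^1y\vartheta^{-2}\Gamma'(y/\vartheta)\dd\vartheta$.
Tonelli's theorem and the substitution $y=\vartheta\eta$ give
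\[
R(\theta)-R(1)=\frac1a\int_\theta^1\int_0^\infty|1-\vartheta\eta|^{-p}\dd\Gamma(\eta)\,\frac{\mathrm{d}\vartheta}{\vartheta}\le\frac{\ln(1/\theta)}{a(1-p)}.
\]
In the same way,
\[
Q(\theta)-Q(1)=\frac1\mu\int_\theta^1\int_0^\infty\frac{(1+\vartheta\eta)^{-p}}{(1+\eta)^2}\dd\eta\,\frac{\mathrm{d}\vartheta}{\vartheta}\ge\frac{\ln(1/\theta)}{\mu(1+p)}.
\]
The two bounds coincide, because $a(1-p)=\mu(1+p)$.
Hence $R(\theta)+P-Q(\theta)\le R(1)+P-Q(1)=0$. \qed

\end{document}
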